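# A Duality-Free Proof of the Order Bound for the Cone Complementarity Linearization Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives an elementary proof of the order bound of El Ghaoui, Oustry, and AitRami for the cone complementarity linearization algorithm. For an $n$th-order plant with $n_u$ independent inputs and $n_y$ independent outputs whose synthesis linear matrix inequalities (LMI's) are feasible, every iterate after the starting point yields a stabilizing controller of order at most $n-\max(n_u,n_y)$. The original proof rests on semidefinite programming duality. Here a single rank-one perturbation suffices: a feasible point of too large a rank can be made cheaper. Strict feasibility is not needed. The controller is given by a formula that is checked by expanding one square.**

***Index Terms*—Cone complementarity, linear matrix inequality, rank bound, reduced-order stabilization.**

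## I. INTRODUCTION

We are concerned with the linear time-invariant plant

$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

where $A\in\mathbf R^{n\times n}$, $B\in\mathbf R^{n\times n_u}$ has rank $n_u$, and $C\in\mathbf R^{n_y\times n}$ has rank $n_y$. A controller of order $m$ is a law

$$\begin{bmatrix}\dot x_c\\ u\end{bmatrix}=K\begin{bmatrix}x_c\\ y\end{bmatrix},\qquad x_c\in\mathbf R^m \tag{2}$$

with $K$ constant. The aim is to stabilize (1) with $m$ small.

Finding the least order is hard: Ahmadi *et al.* [1] recently showed that deciding whether $m=0$ is possible is strongly NP-hard. Guaranteed upper bounds are therefore of interest. El Ghaoui, Oustry, and AitRami [2] introduced an iteration on LMI problems, and their main theorem [2, Th. 2.2] is that its steps deliver order at most $n-\max(n_u,n_y)$. Their proof, the only one we know, passes through the dual semidefinite program.

We prove the theorem directly from the constraints. The underlying idea has precedents. That a projected LMI ignores part of its variable, which may then be lowered to reduce the controller order, appears in work on singular $H_\infty$ control, notably by Xin, Guo, and Feng [3] (cited here from memory). There it serves to show that some low-order solution exists. Perturbing a semidefinite matrix inside its own range is also the usual way to bound ranks in semidefinite programming; see Pataki [4]. Our contribution is to observe that one rank-one step of this kind proves the bound of [2] for every minimizer. The passage from an LMI solution to a controller is classical [5], [6]. We include a short verification of it, so that the proof depends on none of these papers.

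Section II proves the rank bound and gives the controller, which is verified in Appendix A. Section III discusses the hypotheses and compares the argument with that of [2].

*Notation:* For symmetric matrices, $X>Y$ (respectively, $X\ge Y$) means that $X-Y$ is positive definite (respectively, semidefinite). The $n-n_u$ rows of $B_\perp$ form a basis of $\ker B^T$, and the $n-n_y$ columns of $C_\perp$ form a basis of $\ker C$. Empty matrices are allowed, and an inequality of size zero is vacuous.

## II. THE ORDER BOUND

### A. LMI Formulation

Fix $\beta>0$. The constraints of [2] on the symmetric matrices $X,S$ are

$$B_\perp(AX+XA^T+2\beta X)B_\perp^T\le0 \tag{3a}$$

$$C_\perp^T(A^TS+SA+2\beta S)C_\perp\le0 \tag{3b}$$

$$\mathcal K(X,S)=\begin{bmatrix}X&I\\ I&S\end{bmatrix}\ge0. \tag{3c}$$

Condition (3c) forces $X,S>0$. By a Schur complement, it holds if and only if $S>0$ and

$$X-S^{-1}=RR^T \tag{4}$$

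for some $R\in\mathbf R^{n\times m}$ of full column rank. In that case $\operatorname{Rank}\mathcal K(X,S)=n+m$.

### B. The Rank of a Minimizer

For weights $V,W>0$, consider the problem

$$\mathcal P(V,W):\qquad\text{minimize }\operatorname{Tr}(VX+WS)\ \text{ subject to (3)}.$$

*Algorithm 1 [2]:* Start from any solution $(X_0,S_0)$ of (3). For $k=0,1,\dots$, let $(X_{k+1},S_{k+1})$ be any minimizer of $\mathcal P(S_k,X_k)$.

*Theorem 2.1:* Suppose (3) is feasible and $V,W>0$. Then $\mathcal P(V,W)$ has a minimizer, and every minimizer satisfies

$$\operatorname{Rank}\mathcal K(X,S)\le 2n-\max(n_u,n_y). \tag{5}$$

In particular, Algorithm 1 is well defined, and (5) holds at $(X_k,S_k)$ for every $k\ge1$.

*Proof:* A minimizer exists because the feasible points of cost at most a given value form a compact set. Let $(X,S)$ be one, and take $R$ and $m$ as in (4).

Suppose $m>n-n_u$. Then $B_\perp R$ has more columns than rows, so $B_\perp Rz=0$ for some unit vector $z$. Put $v=Rz\ne0$, and replace $X$ by $X-vv^T$. The left side of (3a) does not change, since $B_\perp v=0$. Condition (3b) does not involve $X$. Condition (3c) still holds, since

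$$X-vv^T-S^{-1}=R(I-zz^T)R^T\ge0.$$

But the cost has dropped by $v^TVv>0$, a contradiction. Hence $\operatorname{Rank}\mathcal K(X,S)=n+m\le2n-n_u$.

Exchanging $(A,B,X,V)$ with $(A^T,C^T,S,W)$ swaps (3a) and (3b), and preserves (3c), the cost, and the rank. So the rank is also at most $2n-n_y$.

The last assertion follows because the weights $S_k,X_k$ are positive definite by (3c). ∎

### C. System Augmentation

With state $(x,x_c)$, the loop formed by (1) and (2) has the matrix $A_{\rm cl}=\tilde A+\tilde BK\tilde C$, where

$$\tilde A=\begin{bmatrix}A&0\\0&0_m\end{bmatrix},\qquad \tilde B=\begin{bmatrix}0&B\\ I_m&0\end{bmatrix},\qquad \tilde C=\begin{bmatrix}0&I_m\\ C&0\end{bmatrix}.$$

Given a solution of (3) and its factor $R$ from (4), we use the customary Lyapunov matrix

$$\tilde X=\begin{bmatrix}X&R\\ R^T&I_m\end{bmatrix}.$$

It is positive definite, because its Schur complement is $X-RR^T=S^{-1}$.

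### D. Controller Reconstruction

The next theorem turns a solution of (3) of rank $n+m$ into a controller of order $m$. It is proved in Appendix A.

*Theorem 2.2:* Let $(X,S)$ satisfy (3), let $R$ and $m$ be as in (4), and let $0<\alpha<\beta$. Define

$$Q=\tilde A\tilde X+\tilde X\tilde A^T+2\alpha\tilde X,\qquad F=\rho\,\tilde B\tilde B^T,\qquad G=\rho\,\tilde X\tilde C^T\tilde C\tilde X.$$

For all sufficiently large $\rho>0$, we have $Q<F$ and $Q<G$. For any such $\rho$, the matrix $P=F+G-Q$ is positive definite, and the controller of order $m$ given by

$$K=-\rho^2\,\tilde B^TP^{-1}\tilde X\tilde C^T \tag{6}$$

places every eigenvalue of $A_{\rm cl}$ in the half-plane $\operatorname{Re}\lambda\le-\alpha$.

The two theorems together give the main theorem of [2].

*Corollary 2.3:* Suppose (3) is feasible, and let $0<\alpha<\beta$. For every $k\ge1$, the iterate $(X_k,S_k)$ of Algorithm 1 yields, through (6), a controller with closed-loop decay rate at least $\alpha$ and of order

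$$\operatorname{Rank}\mathcal K(X_k,S_k)-n\le n-\max(n_u,n_y).$$

## III. DISCUSSION

### A. The Hypotheses

The range $k\ge1$ is the one treated by the proof in [2]. The arbitrary starting point has to be excluded. For $A=0$ and $B=C=1$, the point $X_0=S_0=2$ is feasible and has rank 2, whereas the bound in (5) is 1.

The margin $\alpha<\beta$ is also that of [2, Th. 2.3], and Theorem 2.2 is false without it. Take

$$A=\begin{bmatrix}-\beta&1\\1&-\beta\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\1\end{bmatrix}.$$

Then $X=S=I$ satisfies (3) with $m=0$. Yet $A+BKC+\beta I$ has determinant $-1$, and hence a positive eigenvalue, for every scalar $K$.

### B. Comparison with the Duality Proof

The proof of (5) in [2] has five stages:

1. Derive the dual program.
2. Bound from below the ranks of two dual blocks.
3. Appeal to strict feasibility for strong duality and dual attainment.
4. Apply complementary slackness.
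5. Factor the dual optimum to equate three ranks.

The proof of Theorem 2.1 replaces all five by the substitution $X\mapsto X-vv^T$.

It also needs less, since a feasible system (3) need not be strictly feasible. For example, let $A=\operatorname{diag}(-\beta,0)$, $B=[0\ \ 1]^T$, and $C=I$. This plant is stabilizable and detectable, and (3) is feasible, but the left side of (3a) vanishes identically. Theorem 2.1 covers such cases.

For the controller, [2] invokes the elimination lemma. Appendix A verifies (6) directly instead. No novelty is claimed for that reconstruction: (6) is a symmetric variant of the explicit solutions of Iwasaki and Skelton [6].

## IV. CONCLUDING REMARKS

The order bound holds because the constraints on $X$ allow it to be lowered along any vector that lies in both the range of $B$ and the range of $X-S^{-1}$. At a minimizer, these two subspaces must therefore meet only at zero. The same is true of the ranges of $C^T$ and $S-X^{-1}$.

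The argument uses nothing about the weights except that they are positive definite. It thus covers the alternative weights of [2, Remark 2.1]. It is also unaffected by the bound $\operatorname{Tr}(X+S)\le M$ imposed in the computations of [2], as long as the problem remains feasible, because lowering $X$ or $S$ preserves that bound.

## APPENDIX A
## PROOF OF THEOREM 2.2

We first check that $w^TQw<0$ for every nonzero $w$ in $\ker\tilde B^T$ or in $\ker\tilde C\tilde X$.

If $\tilde B^Tw=0$, then $w=(x,0)$ with $x\neq0$ and $B^Tx=0$. By (3a),

$$w^TQw=x^T(AX+XA^T+2\alpha X)x\le-2(\beta-\alpha)\,x^TXx<0.$$

If $\tilde C\tilde Xw=0$, then $\tilde Xw=(x,0)$ with $x\neq0$ and $Cx=0$. By (4), this gives $w=(Sx,-R^TSx)$. By (3b),

$$w^TQw=x^T(A^TS+SA+2\alpha S)x\le-2(\beta-\alpha)\,x^TSx<0.$$

Consequently, $\|\tilde B^Tw\|$ and $\|\tilde C\tilde Xw\|$ are bounded away from zero on the compact set of unit vectors with $w^TQw\ge0$. This gives $Q<F$ and $Q<G$ for large $\rho$ (Finsler's argument). It follows that $0\le F<P$ and $0\le G<P$. Hence

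$$FP^{-1}F\le F,\qquad GP^{-1}G\le G,$$

as one sees after a congruence that takes $P$ to $I$.

By (6), $\tilde BK\tilde C\tilde X=-FP^{-1}G$. Therefore

$$\begin{aligned}
A_{\rm cl}\tilde X+\tilde XA_{\rm cl}^T+2\alpha\tilde X
&=Q-FP^{-1}G-GP^{-1}F\\
&=-QP^{-1}Q-(F-FP^{-1}F)-(G-GP^{-1}G)\\
&\le0,
\end{aligned}$$

where the second equality comes from expanding $QP^{-1}Q$ with $Q=F+G-P$.

Finally, if $A_{\rm cl}^Tw=\lambda w$ for a complex vector $w\ne0$, this inequality gives $2(\operatorname{Re}\lambda+\alpha)\,w^*\tilde Xw\le0$. Since $\tilde X>0$, we conclude that $\operatorname{Re}\lambda\le-\alpha$. ∎
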